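\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\uhp}{\mathrm{uhp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Locally Fair Partitioning on a Line, by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ red and blue points on a line, we wish to cut them into districts of $(1\pm\eps)\sigma$ points each. A point is \emph{unhappy} if the other color wins its district. The partition is \emph{locally fair} if no interval of district size contains more than $\beta\sigma$ unhappy points of one color that form a majority in it. The main result of Agarwal, Ko, Munagala, and Taylor (AAAI 2022) is a pair of bounds on the values of $\beta$ that guarantee a locally fair partition, assuming that the size constraints can be met. For $\eps\le 1/5$, the bounds meet at $\beta=1-\eps$ as $\sigma$ and $n/\sigma$ grow.

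We give short proofs of both bounds. One inequality yields the upper bound for all $\eps\in[0,1/2]$, and the pigeonhole principle replaces the induction behind the lower bound. The lower bound was stated for every $\sigma\ge1$; we prove it outside one explicit rounding case, in which we show it to be false. If $\sigma$ is even or $\eps\sigma\ge1$, an instance with at most $2\sigma+1$ points already witnesses it. We also give short proofs of their theorem on inputs whose runs are all long, and of their running-time bounds for finding a fair partition.
\end{abstract}

\section{Introduction}
\label{s:intro}

In redistricting, the voters of two parties are divided into contiguous districts of nearly equal population, and each district goes to its majority. A voter on the losing side is unhappy. Sometimes many unhappy voters of one party live so close together that they could have won a district of their own. A plan without such a group is called \emph{locally fair}. Agarwal, Ko, Munagala, and Taylor~\cite{AKMT} introduced this notion and studied it for voters on a line.

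The first question about the notion is \emph{when can it be satisfied?} The answer depends on two parameters. A district may differ from the ideal size $\sigma$ by a fraction $\eps\in[0,1/2]$, and a group may object only if it has more than $\beta\sigma$ members, where $\beta\in[1/2,1]$. We consider inputs for which the size constraints can be met. The main result of~\cite{AKMT} (Theorems~3 and~4 there) has two halves.
\begin{itemize}
\item \emph{Upper bound.} With $\delta=\frac{1}{n/\sigma-1}+\frac1\sigma$, every input of $n$ points has a fair partition when $\beta$ exceeds
\begin{equation}\label{eq:bar}
\bar\beta(\eps)=
\begin{cases}
\max\left\{1-\eps,\ \frac{1+3\eps}{2}\right\}+O(\delta) & \text{if }\eps\le 1/3,\\[3pt]
\max\left\{\frac{3(1-\eps)}{2},\ 2\eps\right\}+O(\delta) & \text{if }\eps\ge 1/3.
\end{cases}
\end{equation}
\item \emph{Lower bound.} When $\beta<1-\eps$, some input of $O\big(\frac{\beta\sigma}{1-\eps-\beta}\big)$ points has no fair partition.
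\end{itemize}
This paper proves both halves by direct counting. No result of~\cite{AKMT} is used.

\subsection{Our Results}

\paragraph{The threshold.}
Section~\ref{s:exist} contains the main proof. The lower bound comes from one fact: \emph{if a plan has fewer districts than the input has runs, then some run is entirely unhappy}. Here a run is a maximal stretch of one color. It therefore suffices to use runs that are long enough to object, but shorter on average than the smallest district. For $\sigma>1/(1-\eps-\beta)$, this gives an input without a fair partition for every $n\ge4\sigma/(1-\eps-\beta)$. If one value of $n$ is enough, and $\sigma$ is even or $\eps\sigma\ge1$, then three runs with at most $2\sigma+1$ points in total suffice. For the upper bound, both lines of~\eqref{eq:bar} follow from a single inequality, with explicit constants.

One correction is needed. The lower bound is stated in~\cite{AKMT} for every $\sigma\ge1$, but it is false when
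\begin{equation}\label{eq:corner}
\sigma\text{ is odd},\qquad \eps\sigma<1,\qquad\text{and}\qquad \beta\sigma\ge\sigma-1,
\end{equation}
for example when $\sigma=1$. We prove it in every other case.

\paragraph{Clustered inputs and computation.}
Two short sections, independent of the main proof, treat the other results highlighted in~\cite{AKMT}. Section~\ref{s:cluster} shows that if all runs have at least $2\sigma$ points, then districts of the minimum size leave no objecting group, at the price of at most one undersized district. Section~\ref{s:alg} finds a fair partition, when there is one, by a graph search in $O(n\sigma^3)$ time for $\eps\le1/3$ and $O(n\sigma^4)$ time for $\eps\le1/2$.

\subsection{Related Work}

\paragraph{The original proofs.}
The only earlier proofs we know are those of~\cite{AKMT}, and we keep several of their ideas. For the lower bound, they use alternating runs of about $\beta\sigma$ points. They observe that in a fair plan every run meets a district of its own color, and that no district meets two runs of its own color. They then follow the districts from left to right, maintaining six assertions about colors and overlaps until an overlap is too small to carry a majority. Our point is that the two observations already give a contradiction once the districts are counted, so the induction can be dropped. Our three-run instance is the familiar gerrymandering tactic of \emph{cracking}, here forced by the size constraints.

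For the upper bound the gain is more modest. The almost-uniform partition and the two estimates that we combine come from~\cite{AKMT}. That proof bounds the number of districts an objecting group can meet, works through the cases for $\eps\le1/3$, and leaves larger $\eps$, including a general formula, to analogy. We need no such bound and no cases on $\eps$. In Section~\ref{s:alg}, the idea of remembering only the last few districts is also theirs.

\paragraph{Local fairness beyond the line.}
Local fairness is modeled on the core of a cooperative game~\cite{Scarf}. Ko, Taylor, Agarwal, and Munagala~\cite{KTAM} carry it over to planar precinct graphs. They prove that auditing a plan and finding a fair one are NP-complete, and they evaluate heuristics on election data.

\section{Preliminaries}
\label{s:prelim}

We use the model of~\cite{AKMT}. An instance $(X,\sigma)$ consists of a sequence $X\in\{\mathsf R,\mathsf B\}^n$, which colors the points $[n]=\{1,\dots,n\}$ red and blue, and an integer $\sigma\in[n]$. An \emph{interval} is a set of consecutive points, and a \emph{run} is a maximal monochromatic interval.

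\paragraph{Balanced partition.}
Fix $\eps\in[0,1/2]$ and put
\[
L=\lceil(1-\eps)\sigma\rceil=\sigma-\lfloor\eps\sigma\rfloor,
\qquad
U=\lfloor(1+\eps)\sigma\rfloor=\sigma+\lfloor\eps\sigma\rfloor .
\]
An interval is \emph{allowable} if its size lies in $[L,U]$. In particular, size $\sigma$ is always allowable. All our partitions of $[n]$ are into intervals, called \emph{parts}. A partition is \emph{balanced} if all its parts are allowable; it then has at most $n/L$ parts.

\paragraph{Locally fair partition.}
A part is red if more than half of its points are red, and blue otherwise. A point is \emph{happy} if it has the color of its part, and \emph{unhappy} otherwise. Thus at least half of each part is happy. We write $\uhp(D)$ for the set of unhappy points in an interval $D$.

\begin{definition}
Let $\beta\in[1/2,1]$. A \emph{$\beta$-deviating group} for a partition is an allowable interval $D$ in which the unhappy points of some one color number more than $\max\{|D|/2,\ \beta\sigma\}$.
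\end{definition}

\begin{definition}
A partition is \emph{$(\eps,\beta)$-locally fair}, or simply \emph{fair}, if it is balanced and has no $\beta$-deviating group.
\end{definition}

\section{Existence of Locally Fair Partitions}
\label{s:exist}

We begin with the upper bound. The two conditions below give the two lines of~\eqref{eq:bar}, and each is valid for every $\eps\in[0,1/2]$.

\begin{theorem}\label{thm:pos}
Let $\eps\in[0,1/2]$, let $(X,\sigma)$ be an instance with $n>\sigma$ that has a balanced partition, and let $\delta=\frac1{n/\sigma-1}+\frac1\sigma$. There is an $(\eps,\beta)$-locally fair partition whenever
\[
\beta\ge\max\left\{1-\eps+2\delta,\ \frac{1+3\eps}{2}\right\}
\qquad\text{or}\qquad
\beta\ge\max\left\{\frac{3(1-\eps)}{2}+3\delta,\ 2\eps\right\}.
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor n/L\rfloor$. A balanced partition exists and has at most $k$ parts, so $L\le n/k\le U$. Hence cutting $[n]$ into $k$ parts of sizes $\lfloor n/k\rfloor$ or $M=\lceil n/k\rceil$ gives a balanced partition. Since $n<(k+1)L$ and $k>n/\sigma-1$,
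\[
M<L+\frac Lk+1<(1-\eps)\sigma+\frac{\sigma}{n/\sigma-1}+2\le(1-\eps+2\delta)\sigma .
\]

Let $D$ be an interval and $t\ge1$ an integer. If $D$ meets at most $t$ parts, each supplies at most $M/2$ unhappy points. Otherwise $D$ contains $t-1$ whole parts, and each supplies at least $L/2$ happy points. Therefore
\begin{equation}\label{eq:key}
|\uhp(D)|\le\max\left\{\frac{tM}{2},\ |D|-\frac{(t-1)L}{2}\right\}.
\end{equation}
For allowable $D$, substitute $|D|\le(1+\eps)\sigma$, $L\ge(1-\eps)\sigma$, and the bound on $M$. Taking $t=2$ under the first condition and $t=3$ under the second gives $|\uhp(D)|\le\beta\sigma$.
\end{proof}

We turn to the lower bound, which rests on the following lemma.

\begin{lemma}\label{lem:count}
If a partition has fewer parts than $X$ has runs, then some run is entirely unhappy.
\end{lemma}

\begin{proof}
Otherwise, choose a happy point in every run. Two of the chosen points lie in the same part, and both have the color of that part. They belong to different runs, so between them the part contains a whole run of the other color. That run has no happy point, a contradiction.
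\end{proof}

\begin{theorem}\label{thm:neg}
Let $\eps\in[0,1/2)$ and $\beta\in[1/2,1-\eps)$, and let $\sigma\ge1$ be an integer. Put $g=1-\eps-\beta$ and $b=\lfloor\beta\sigma\rfloor+1$.
\begin{enumerate}
\item[(i)] If $b<L$, which holds whenever $\sigma>1/g$, then for every $n\ge4\sigma/g$ some instance $(X,\sigma)$ with $n$ points has no $(\eps,\beta)$-locally fair partition.
\item[(ii)] If $\sigma$ is even or $\eps\sigma\ge1$, then some instance $(X,\sigma)$ with at most $2\sigma+1$ points has a balanced partition but no $(\eps,\beta)$-locally fair one.
\end{enumerate}
Consequently, unless \eqref{eq:corner} holds, some instance $(X,\sigma)$ with $O(\beta\sigma/g)$ points has a balanced partition but no $(\eps,\beta)$-locally fair one.
\end{theorem}

\begin{proof}
We have $\sigma/2\le\beta\sigma<b\le L\le\sigma$. So any $b$ consecutive unhappy points of one color extend to a deviating group of size $\sigma$. It is thus enough to force an entirely unhappy run of at least $b$ points.

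(i) Since $L-b\ge\max\{1,\ g\sigma-1\}\ge g\sigma/2$,
\[
\frac nb-\frac nL=\frac{n(L-b)}{bL}\ge\frac{ng}{2\sigma}\ge2 .
\]
Choose an even integer $m$ with $n/L<m\le n/b$, and let $X$ consist of $m$ runs with at least $b$ points each. Every balanced partition has at most $n/L<m$ parts, so Lemma~\ref{lem:count} applies.

(ii) Let $c=\lceil L/2\rceil$ and
\[
X=\mathsf B^{c}\,\mathsf R^{L}\,\mathsf B^{c},\qquad n=L+2c\le 2L+1 .
\]
By hypothesis $L$ is even or $U>L$, so parts of sizes $L$ and $2c$ form a balanced partition. Also $L>\sigma/2\ge1$, so $\sigma<n<3L$, and every balanced partition has one or two parts. A single part is blue because $2c\ge L$. If there are two parts, each has between $L$ and $n-L=2c$ points, including the $c$ blue points at its end of the line, so both are blue. Either way, the red run is entirely unhappy.

The last assertion follows from (ii) when (ii) applies. Otherwise $\sigma$ is odd and $\eps\sigma<1$, so the failure of~\eqref{eq:corner} means $\beta\sigma<\sigma-1$, and hence $b<\sigma=L$. Apply (i) with $n=\sigma\lceil4/g\rceil$, for which parts of size $\sigma$ form a balanced partition. As $\beta\ge1/2$, both instances have $O(\beta\sigma/g)$ points.
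\end{proof}

For example, let $\sigma=8$, $\eps=1/4$, and $\beta=1/2$, so that $L=6$ and $b=5$. Six runs of five points leave room for only five parts, so one run deviates. The instance in (ii) is $\mathsf{BBBRRRRRRBBB}$, whose only balanced partition cuts the red run in half.

For $\eps\le1/5$ we have $(1+3\eps)/2\le1-\eps$, and the two theorems give the almost sharp threshold of~\cite{AKMT}. If $\beta\ge1-\eps+2\delta$, a fair partition exists whenever a balanced one does. If $\beta<1-\eps$, this fails for all sufficiently large $\sigma$ and $n/\sigma$.

\paragraph{Remark.}
(i) The exception~\eqref{eq:corner} is necessary. Under it, $L=U=\sigma$ is odd, so each part of a balanced partition has at most $(\sigma-1)/2$ unhappy points. An allowable interval meets at most two parts, and so has at most $\sigma-1\le\beta\sigma$ unhappy points. Every balanced partition is therefore fair.

(ii) If deviating groups must have exactly $\sigma$ points, the threshold extends to $\eps\le1/3$, as noted in~\cite{AKMT}. The groups in Theorem~\ref{thm:neg} already have this size. With $t=2$ and $|D|=\sigma$, the second term of~\eqref{eq:key} is at most $(1+\eps)\sigma/2\le(1-\eps)\sigma$.

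(iii) The proofs of Theorem~\ref{thm:pos}, Lemma~\ref{lem:count}, and Theorem~\ref{thm:neg}(i) apply unchanged to points on a circle. We chose $m$ even so that the colors alternate all the way around.

\section{Clustered Instances}
\label{s:cluster}

The instances above rely on short runs. If all runs are long and one part may be undersized, a partition that ignores the colors has no deviating group. Since $2L-1<2\sigma$, the next theorem contains \cite[Theorem~6]{AKMT}, which assumes runs of at least $2\sigma$ points.

\begin{theorem}
Let $\eps\in[0,1/2]$, and suppose that every run of $X$ has at least $2L-1$ points. Cut $[n]$ from the left into parts of size $L$, leaving at most one final part with fewer than $(1-\eps)\sigma$ points. This partition has no $\beta$-deviating group for any $\beta\in[1/2,1]$.
\end{theorem}

\begin{proof}
Call a part \emph{mixed} if it contains both colors. Only mixed parts have unhappy points, at most $L/2$ each. Any $2L-1$ consecutive points contain a part of size $L$, so every run does. Between the color changes in two different mixed parts lies a whole run, and hence a monochromatic part with $L$ happy points.

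Let an interval $D$ meet $j$ mixed parts, so that $|\uhp(D)|\le jL/2$. If $j\le1$, this is at most $\beta\sigma$. If $j\ge2$, then $D$ contains at least $(j-1)L\ge jL/2$ happy points, so $|\uhp(D)|\le|D|/2$.
\end{proof}

\section{Partitioning Algorithm}
\label{s:alg}

Finally, we recover the time bounds of \cite[Section~5]{AKMT} for arbitrary inputs.

\begin{theorem}
Given $(X,\sigma)$, $\eps\in[0,1/2]$, and $\beta\in[1/2,1]$, one can find an $(\eps,\beta)$-locally fair partition, or decide that there is none, in $O(n\sigma^w)$ time, where $w=3$ if $\eps\le1/3$ and $w=4$ otherwise.
\end{theorem}

\begin{proof}
Since $U\le(w-1)L$, an allowable interval meets at most $w$ parts of a balanced partition.

A \emph{window} is a sequence of at most $w$ consecutive nonempty intervals, each with at most $U$ points and each labeled by an arbitrary color. There are $O(n\sigma^w)$ windows. Count a point of a window as unhappy if its color differs from its label, and call the window \emph{clean} if it contains no deviating group in this sense. The empty window is clean. Any other window is clean exactly when its full span is not a deviating group, and deleting its first point and deleting its last point each leave a clean window. (Labels are kept, and an emptied interval is dropped.) Using prefix sums of the colors, this recurrence decides each window in constant time.

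Call a clean window \emph{good} if its intervals are allowable and are labeled by their colors as parts. A fair partition with fewer than $w$ parts is a good window spanning $[n]$, which we can look up. A partition with at least $w$ parts is fair exactly when every $w$ consecutive parts form a good window. Build a directed graph whose vertices are the sequences of $w-1$ consecutive allowable intervals. For each good window with $w$ intervals, add an edge from its first $w-1$ intervals to its last $w-1$. The fair partitions with at least $w$ parts correspond to the paths, with at least one edge, from a vertex beginning at point $1$ to a vertex ending at point $n$. The graph has size $O(n\sigma^w)$, and one search finds such a path if it exists.
\end{proof}

\section{Conclusion}

The value $1-\eps$ appears in both bounds because it measures the smallest district. Runs shorter than that eventually outnumber the districts, while two smallest districts together hold at most one district's worth of unhappy points. For $\eps>1/5$ the bounds do not meet, and we do not close the gap. The partition in Theorem~\ref{thm:pos} never looks at the colors, so a natural next question is whether a partition that does can lower the upper bound in this range.

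\end{document}
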